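\documentclass[10pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\Abar}{\overline{A}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\pibar}{\overline{\pi}}
\newcommand{\nn}[1]{\left\lVert #1\right\rVert_{\nu}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Iterated degree normalization for community detection in degree-corrected stochastic block models with corrupted vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textit{We ask how many vertices of a Degree-Corrected Stochastic Block Model (DC-SBM) an adversary must take over in order to hide its communities. For positive connectivity matrices and random labels, we answer this up to a constant factor for every weight sequence. Recovery against $m=o(n)$ corrupted vertices is possible in polynomial time if typical degrees still diverge after deletion of the $Cm$ heaviest vertices. It is impossible if they do not diverge after deletion of the $m$ heaviest. The algorithm repeats the normalization $A_{uv}/(\widehat D_u\widehat D_v)$, which Gulikers, Lelarge and Massouli\'e apply once. It is given neither the weights nor the number of communities. We deduce that the ratio $D_1^2/\Dbar$ in their hypothesis decides, in the worst case over the weights, whether $o(n)$ corrupted vertices can be tolerated.}
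\end{abstract}

\section{Introduction}

In many networks a few vertices hold a large share of the edges. These hubs are the best source of information about the rest of the network, and they are also the first target of anyone who wants to mislead an observer. A method that gives little weight to hubs should be harder to mislead, but it needs enough edges elsewhere.

We study this trade-off in the DC-SBM \cite{KN}, which extends the stochastic block model \cite{HLL} by giving each vertex $u$ a weight $D_u$ that sets the scale of its degree. Gulikers, Lelarge and Massouli\'e \cite{GLM} recover the communities of this model from the eigenvectors of
\[ \widehat H_{uv}=\frac{A_{uv}}{\widehat D_u\widehat D_v}, \]
where $A$ is the adjacency matrix and $\widehat D_u$ the observed degree. The matrix was used earlier by Coja-Oghlan and Lanka \cite{CL09}. The analysis in \cite{GLM} allows very uneven weights, provided that the smallest weight $D_1$ and the average weight $\Dbar$ satisfy
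\begin{equation}\label{eq:glm} D_1^2/\Dbar=\Omega(\log n). \end{equation}

In the uncorrupted model, $\widehat H$ gives all vertices comparable influence, whatever their degrees. This is no longer true once some vertices choose their own edges (see Section \ref{ss:once}). However, the normalization can be applied again to its own output. Our question is: \emph{how many corrupted vertices does the repeated normalization withstand, and can any method withstand more?}

We show that, for every weight sequence, an algorithm based on the repeated normalization withstands as many corrupted vertices as any estimator, up to a constant factor. Up to that factor, the adversary has no better strategy than to delete the heaviest vertices.

As a special case, if $D_1^2/\Dbar\to\infty$, then any $m$ corrupted vertices cause only $O(m)+o(n)$ errors. If this ratio stays bounded, there are weight sequences for which $o(n)$ corrupted vertices defeat every estimator, even when all degrees are polynomial in $n$. Thus \eqref{eq:glm}, without the logarithm, is the condition for robustness. To our knowledge, earlier guarantees for the DC-SBM with corrupted vertices need their number to be at most of the order of the smallest expected degree \cite{QCM}.

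The proof combines two properties of the normalization. First, it bounds the influence of each vertex on every input graph. Second, it only rescales rows and columns, so on the uncorrupted vertices it changes the weights of the model and leaves the block structure intact. The adversary can move the scaling factors by powers of $n$, and we never try to identify them.

Section 2 defines the model and Section 3 gives the algorithm and the results. Section 4 discusses related work and the conditions. In Section 5 we state the auxiliary lemmas and deduce the main theorem from them. Section 6 collects standard tools, Section 7 contains the remaining proofs, and Section 8 lists open problems.

\section{Model and notations}

Each vertex $u\in V=\{1,\dots,n\}$ has a label $\sigma_u\in\{1,\dots,K\}$, with $K\ge2$, and a weight $D_u>0$. We write $V_i=\{u:\sigma_u=i\}$ and $\Dbar=\frac1n\sum_uD_u$. We number the vertices so that $D_1\le\dots\le D_n$; the algorithm does not use this order. The set of the $j$ heaviest vertices is $T_j=\{n-j+1,\dots,n\}$. Distinct vertices are joined independently, with probability
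\[ \Abar_{uv}=\frac{D_uD_v}{n\Dbar}B_{\sigma_u\sigma_v}. \]
We define $\Abar_{uu}$ by the same formula, and denote the adjacency matrix of the graph by $A$.

The symmetric matrix $B$ does not depend on $n$. We assume throughout that
\begin{equation}\label{eq:B}
0<B_-:=\min_{i,j}B_{ij},\qquad\text{and no two rows of $B$ are proportional.}
\end{equation}
The second part is the identifiability condition of \cite{GLM}. The matrix $B$ need not be invertible or assortative. With $B_+=\max_{i,j}B_{ij}$, we assume $B_+D_n^2\le n\Dbar$, so that $\Abar_{uv}\le1$.

An \emph{$m$-corruption} of $A$ is the adjacency matrix $\At$ of a simple graph on $V$ such that, for some $S\subseteq V$ with $|S|\le m$,
\[ \At_{uv}=A_{uv}\qquad\text{for all }u,v\notin S. \]
The adversary chooses $S$ and $\At$ after seeing the graph and all parameters. We observe only $\At$. The number of vertices \emph{misclassified} by a partition of $V$ is counted under the best one-to-one matching of classes with communities.

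The central quantity is
\[ \Delta(k,\epsilon)=\frac{D_{\lceil\epsilon n\rceil}}{n\Dbar}\sum_{v\le n-k}D_v,\qquad k\ge0,\quad 0<\epsilon<1. \]
It is the scale of the degree that the vertex at quantile $\epsilon$ retains after the $k$ heaviest vertices are deleted.

For $0<q\le n$ and $0<\kappa\le1/2$, we call the labels \emph{$(q,\kappa)$-balanced} if
\begin{equation}\label{eq:bal}
|V_i\cap T_j|\ge\kappa j\qquad\text{for all $i$ and all integers $j$ with }(1-\kappa)q\le j\le n .
\end{equation}
In particular, $|V_i|\ge\kappa n$.

For a vector $\pi$ we write $\pi(T)=\sum_{v\in T}\pi(v)$ and $\pi f=\sum_v\pi(v)f_v$. For a probability vector $\nu$ on $V$ and an $n\times n$ matrix $E$, put
\[ \nn{E}=\max_{f\in[-1,1]^n}\sum_u\nu_u|(Ef)_u|,\qquad
\nn{E}^*=\max\sum_{u,v}\nu_uE_{uv}\langle\phi_u,\psi_v\rangle . \]
The second maximum runs over unit vectors $\phi_u,\psi_v\in\mathbb R^{2n}$ and is a semidefinite program. A norm without subscript is the Euclidean norm or the operator norm.

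\section{Main Results}

If each entry of $\diag(x)A\diag(x)$ is divided by its row sum and by its column sum, then $x_u$ is replaced by $1/(Ax)_u$. One such step from $x=\one$ gives $\widehat H$. Step 1 below iterates this map, with three changes: rows and columns are treated in turn, the denominators are increased by one, and a column may carry up to a fraction $1/q$ of the total mass.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Input: $\At$, a number $0<q\le n$, and accuracies $\eta,\delta\in(0,1)$.
\smallskip\hrule\smallskip

\noindent Let $R$ be the set of unlabelled vertices, initially $V$. Run $\lceil\log_2(1/\delta)\rceil$ rounds, stopping if $R$ becomes empty, and then label the remaining vertices arbitrarily. In each round, let $\nu$ be the average of the uniform distributions on $V$ and on $R$, and do the following.
\begin{enumerate}
\item \emph{Normalize.} Starting from $y=\one$, repeat the sweep
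\[ x_u\leftarrow\frac1{1+\sum_v\At_{uv}y_v}\ \ (u\in V),\qquad\text{then}\qquad
y_v\leftarrow\frac1{1+q\sum_u\nu_u\At_{uv}x_u}\ \ (v\in V). \]
After each sweep put $Q_{uv}=x_u\At_{uv}y_v$, $r_u=\sum_vQ_{uv}$ and $c_v=\sum_u\nu_uQ_{uv}$. Stop as soon as $\sum_u\nu_u(1-x_u-r_u)\le\delta^2$.

\item \emph{Certify.} Find matrices $Q',P'$ that maximize, up to an additive error $\delta$,
\[ \sum_{u,v}\nu_uQ'_{uv}-\frac1\delta\nn{Q'-P'}^*\qquad\text{subject to}\quad 0\le Q'_{uv}\le Q_{uv},\quad 0\le P'_{uv}\le\frac{c_v}\eta . \]
Call $u$ \emph{certified} if $\sum_vQ'_{uv}\ge1-\eta$.

\item \emph{Cluster (first round only).} In the matrix $(P'_{uv}/\sqrt{nc_v})$, with $0/0=0$, set all singular values that are at most $\eta$ to zero. Let $z_u$ be $\sqrt n$ times row $u$ of the result. While some point $z_u$ has at least $\sqrt\eta\,n$ unclustered points within distance $2\sqrt\eta$, form a cluster from the unclustered points within distance $4\sqrt\eta$ of it. Call the clusters $\widehat V_1,\dots,\widehat V_{\widehat K}$.

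\item \emph{Label.} Let $\widehat\pi_i$ be the average of the rows of $Q$ indexed by $\widehat V_i$, and let $f^{ij}=\sign(\widehat\pi_i-\widehat\pi_j)$ entrywise. Give each certified $u\in R$ a label $l$ that minimizes $\max_{i,j}|(Qf^{ij})_u-\widehat\pi_lf^{ij}|$, and remove $u$ from $R$.
\end{enumerate}
\hrule\medskip

The running time is polynomial in $n$ and $1/\delta$, where we count arithmetic operations and ignore rounding. Indeed, Step 1 takes $O(\delta^{-2}\log n)$ sweeps by Lemma \ref{lm:scaling}. Step 2 maximizes a concave function over a box, and the ellipsoid method applies \cite{GLS}.

\begin{theorem}\label{thm:main}
For every $B$ satisfying \eqref{eq:B} and every $\kappa\in(0,1/2]$ there is $\eta_0>0$ with the following property. Let $\eta\le\eta_0$ and $\delta\le\eta^4$. Assume that the labels are $(q,\kappa)$-balanced and that
\begin{equation}\label{eq:dense} \Delta\big((1+\kappa)q,\delta\big)\ge\delta^{-28}. \end{equation}
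Then, with probability $1-O(e^{-n/2})$, for every $m\le\eta^4q$ and every $m$-corruption of $A$, Algorithm 1 finds $\widehat K=K$ and misclassifies at most $\eta^{-4}(m+\delta n)$ vertices.
\end{theorem}

After Step 1, the corrupted columns carry at most a fraction $m/q$ of the mass. The adversary can still spend this mass on a constant fraction of the rows and control them completely, even when $m=o(n)$. Step 2 sets those rows aside without finding $S$. It retains the part of $Q$ that resembles a matrix with small entries, and no row of such a matrix puts much mass on $S$. In the next round, the rows that were set aside have half of the total weight. The bound on the columns then prevents the adversary from controlling more than a small fraction of them.

For random labels, the condition on $\Delta$ is also necessary. Let $m=m(n)$. We say that an estimator \emph{tolerates} $m$ if, with probability tending to one, it misclassifies $o(n)$ vertices on every $m$-corruption of $A$.

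\begin{theorem}\label{thm:threshold}
Let the labels be independent, with a fixed law $\alpha=(\alpha_1,\dots,\alpha_K)$ having positive entries. There is $C_*=C_*(B,\alpha)$ such that the following holds for every deterministic weight sequence and every $m=o(n)$.
\begin{enumerate}
\item[(a)] If $m\to\infty$ and $\Delta(C_*m,\epsilon)\to\infty$ for every $\epsilon\in(0,1)$, then Algorithm 1 tolerates $m$. Here $\eta$ is a small constant, $q=\eta^{-4}m$, and $\delta\to0$ slowly enough.
\item[(b)] If $\Delta(m,\epsilon)\not\to\infty$ for some $\epsilon\in(0,1)$, then no estimator tolerates $m$, even one that knows $B$, $\alpha$, the weights and $S$.
\end{enumerate}
In particular, every $m=o(n)$ can be tolerated if and only if $\Delta(m,\epsilon)\to\infty$ for every $m=o(n)$ and every $\epsilon\in(0,1)$.
\end{theorem}

Taking $q$ close to $n$ makes the balance condition automatic and brings out the ratio in \eqref{eq:glm}.

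\begin{corollary}\label{cor:ratio}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $D_1^2/\Dbar\to\infty$ and that each community has at least $\alpha_0n$ vertices, for a constant $\alpha_0>0$. The labels may depend arbitrarily on the weights. Then there are $C=C(B,\alpha_0)$ and inputs $q,\eta,\delta$ such that, with probability tending to one, for every $m\le n/C$ and every $m$-corruption, Algorithm 1 finds $K$ and misclassifies at most $Cm+o(n)$ vertices.
\item[(b)] Let $0<D_1\le\Dbar=o(n)$ be given sequences with $D_1^2/\Dbar\not\to\infty$. Then there are weights with this minimum and this average, and some $m=o(n)$, such that no estimator tolerates $m$ under the random labels of Theorem \ref{thm:threshold}.
\end{enumerate}
\end{corollary}

\begin{remark}
The algorithm is not given $K$, $B$ or the weights. It does need accuracies in the stated range, and a value of $q$ compatible with the number of corrupted vertices. In Corollary \ref{cor:ratio}(a), one value of $q$ serves for all $m$.
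\end{remark}

\section{Discussion}

\subsection{Degree-normalized adjacency matrix}\label{ss:once}

A single normalization does not limit the influence of corrupted vertices. Let all weights equal $d$, with $\log n\ll d\ll n$. Join $m$ vertices to all others, where $\sqrt{nd}\ll m\ll n$. The uncorrupted vertices then have degree $(1+o(1))m$. The entries of $\widehat H$ between them sum to $O(nd/m^2)=o(1)$, whereas the other entries sum to $2+o(1)$.

Already for $m=0$, Corollary \ref{cor:ratio}(a) needs neither the logarithm in \eqref{eq:glm} nor the assumption of \cite{GLM} that all communities have average weights of the same order. On the other hand, the algorithm of \cite{GLM} is much cheaper, and their examples include a matrix $B$ with a zero entry.

\subsection{Removing vertices of high degree}

Robust algorithms for the model without degree correction often begin by deleting vertices of high degree \cite{DdHS,MRW}. With uneven weights, this does not remove the harmful edges. Give half of the vertices weight $n^{0.2}$ and half weight $n^{0.3}$, so that \eqref{eq:glm} holds. Corrupt $n^{0.95}$ vertices, give each of them $n^{0.28}$ edges, and spread these edges evenly over the light half. About half of all vertices have larger degree than the corrupted ones. Yet a light vertex has of order $n^{0.23}$ corrupted neighbours, against $n^{0.2}$ genuine ones.

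\subsection{Outliers and node corruptions}

Cai and Li \cite{CaiLi} introduced a semidefinite program for block models with arbitrary outlier vertices. Qian, Chen and Minca \cite{QCM} extended it to the DC-SBM, and theirs is the closest result that we know. They recover all uncorrupted vertices exactly, when $B$ is assortative. The gap condition in their Theorem 1 forces $m$ to be at most of the order of the smallest expected degree, and it also involves the ratio of the extreme weights. We allow a small fraction of errors. In exchange, $m$ can be linear in $n$ at bounded degree, and the ratio $D_n/D_1$ plays no role.

A linear number of corrupted vertices is handled by Liu and Moitra \cite{LM}, by Ding, d'Orsi, Hua and Steurer \cite{DdHS}, and by Ding, Hua, Lindberg, Steurer and Storozhenko \cite{DHLSS}. These works have a far sharper dependence on the signal strength than ours. They concern models without degree correction, where the tolerance does not depend on a weight sequence. Our division into a rough clustering and a global improvement step follows \cite{LM}.

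\subsection{Matrix scaling and other tools}

Step 1 is a regularized form of Sinkhorn's iteration \cite{Sin}, and we bound its length by a familiar telescoping argument, compare \cite{AWR}. Zass and Shashua \cite{ZS} view degree normalization as a first step towards a doubly stochastic matrix and use such matrices for clustering. Landa and Cheng \cite{LC} show that doubly stochastic scaling of a Gaussian kernel is robust to uneven noise and outliers. Concentration of scaled random matrices around their scaled mean is studied in \cite{DLP} and the references there. We need a different type of statement, Lemma \ref{lm:structure}, because our scaling factors are influenced by the adversary and need not concentrate.

The use of Grothendieck's inequality on sparse graphs is taken from Gu\'edon and Vershynin \cite{GV}. The matrix $P'$ is a dense model in the spirit of \cite{RTTV}. Clustering the rows of a low-rank approximation is standard, see for example \cite{GMZZ}, and the rule with two radii is adapted from \cite{GLM}. Step 4 is the minimum distance rule of density estimation \cite{DL}.

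\subsection{Interpretation of the conditions}

The weights are unknown, so the number of edges from a vertex to a single community does not reveal its label. Condition \eqref{eq:bal} ensures that all communities are represented among the columns on which the normalization puts its mass.

For regularly decaying weights, the constant $C_*$ does not matter. Take the truncated power law
\[ D_{n+1-j}=d\left(\frac n{\max(j,k)}\right)^a,\qquad a>1,\quad d\to\infty,\quad d\,(n/k)^a\ll k\ll n . \]
For $k\le m=o(n)$ we have $\Delta(m,\epsilon)\asymp d\,(k/m)^{a-1}$. By Theorem \ref{thm:threshold}, such an $m$ can be tolerated if and only if
\[ m=o\big(k\,d^{1/(a-1)}\big). \]
For example, with $a=2$, $k=n^{3/4}$ and $d=n^{1/8}$, the typical degree is of order $n^{1/8}$ and the threshold is at $m=n^{7/8}$.

\section{Outline of proof of main theorem}

We work under the assumptions of Theorem \ref{thm:main}. The letter $C$ denotes constants that depend only on $B$ and $\kappa$, and $\eta_0$ is taken small in terms of them. Put
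\[ \gamma=2\eta^4,\qquad w_u=D_u/\sqrt{\Dbar},\qquad \mu(t)=\frac1n\sum_v\min(w_v,t), \]
so that $\Abar_{uv}=w_uw_vB_{\sigma_u\sigma_v}/n$. The first lemma holds for every graph.

\begin{lemma}\label{lm:scaling}
Step 1 stops after at most $1+\delta^{-2}\log n$ sweeps. Its output satisfies $x,y\in(0,1]^n$, $x_u+r_u\le1$ and $y_v+qc_v=1$. In particular,
\begin{equation}\label{eq:caps} c_v\le1/q,\qquad c(V)\le1,\qquad \sum_v(1-y_v)\le q. \end{equation}
\end{lemma}

The next lemma is the only place where the randomness of the edges is used.

\begin{lemma}\label{lm:conc}
With probability $1-O(e^{-n/2})$, the following holds for all $s,t,h>0$. If $|f_u|\le\min(h,s/w_u)$ and $|g_v|\le\min(1,t/w_v)$ for all $u,v$, then
\[ |f^T(A-\Abar)g|\le Cn\Big(\sqrt{hs\mu(t)}+h\Big). \]
\end{lemma}

From now on we assume this event, and fix an $m$-corruption with its set $S$. Let $S^+=S\cup\{u:u<\delta n\}$. We call a round \emph{regular} if it starts with $|R|\ge(m+\delta n)/\gamma$. The first round is regular, since $m\le\eta^4n$ and $\delta\le\eta^4$. As $\nu_u\le1/|R|$, every regular round satisfies
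\begin{equation}\label{eq:nu} \frac1{2n}\le\nu_u\le\frac1{\delta n},\qquad \nu(S^+)\le\gamma. \end{equation}
The remaining lemmas concern one regular round, and the objects in them depend on that round.

We first show that $Q$ is close to a matrix with one row per community. Given $U,W\subseteq V$, put
\[ Q^\circ_{uv}=Q_{uv}\one_U(u)\one_W(v),\qquad \rho_u=\sum_vQ^\circ_{uv}, \]
\[ \pi_i(v)=\frac{B_{i\sigma_v}\,y_vw_v\,\one_W(v)}{\sum_{v'\in W}B_{i\sigma_{v'}}y_{v'}w_{v'}},\qquad P_{uv}=\pi_{\sigma_u}(v). \]

\begin{lemma}\label{lm:structure}
There are $U\subseteq V\setminus S^+$ and $W\subseteq V\setminus S$, with $\nu(V\setminus(U\cup S^+))\le\delta^2$ and $|V\setminus W|\le\gamma q$, such that
\[ \nn{Q^\circ-\diag(\rho)P}\le\delta^2,\qquad \sum_u\nu_u(1-\rho_u)\le3\gamma,\qquad \nn{Q-P}\le7\gamma. \]
\end{lemma}

We fix such $U$ and $W$. The adversary influences the probability vectors $\pi_i$, but cannot bring them together:

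\begin{lemma}\label{lm:sep}
There is $\theta=\theta(B,\kappa)>0$ such that $\|\pi_i-\pi_l\|_1\ge\theta$ for all $i\ne l$.
\end{lemma}

The last three lemmas describe Steps 2, 3 and 4 in turn.

\begin{lemma}\label{lm:cert}
There is $J\subseteq V$ such that, for all $i$, we have $\pi_i(J)\le C\gamma$ and $\pi_i(v)\le c_v/\eta$ for $v\notin J$. The output of Step 2 satisfies
\[ \sum_{u,v}\nu_uQ'_{uv}\ge1-C\gamma,\qquad \nn{Q'-P'}\le\delta. \]
At least half of the vertices of $R$ are certified.
\end{lemma}

\begin{lemma}\label{lm:rough}
Step 3 finds exactly $K$ clusters. After renumbering, $|\widehat V_i\mathbin{\triangle}V_i|\le8K\eta n$ for all $i$.
\end{lemma}

\begin{lemma}\label{lm:label}
Step 4 gives a wrong label to at most $4\delta|R|/\eta$ vertices of $R\setminus S^+$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lm:rough} gives $\widehat K=K$. Since $R$ decreases, the regular rounds come first, and by Lemma \ref{lm:cert} each of them at least halves $R$. By Lemma \ref{lm:label}, together they mislabel at most $8\delta n/\eta$ vertices outside $S^+$.

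After the last regular round, at most $(m+\delta n)/\gamma$ vertices are unlabelled. Indeed, either $R$ is then too small for another regular round, or all $\lceil\log_2(1/\delta)\rceil$ rounds were regular and $|R|\le\delta n$. Counting these vertices and all of $S^+$ as errors, we obtain at most
\[ \Big(1+\frac1{2\eta^4}\Big)(m+\delta n)+\frac{8\delta n}\eta\le\eta^{-4}(m+\delta n) \]
misclassified vertices.
\end{proof}

\section{Algebraic Preliminaries}

The following properties of $\nn{\cdot}$ are immediate from its definition. If $E\ge0$ entrywise, then $\nn E=\sum_{u,v}\nu_uE_{uv}$. Setting columns to zero does not increase $\nn E$. We have $\|\nu^TE\|_1\le\nn E$. Finally, by Markov's inequality, every $f\in[-1,1]^n$ satisfies
\begin{equation}\label{eq:markov} \nu\{u:|(Ef)_u|>\eta\}\le\nn E/\eta. \end{equation}

\begin{lemma}\label{lm:abel}
If $\phi,\psi\in\mathbb R^n$ satisfy $\phi(T_j)\ge\psi(T_j)$ for all $j$, then $\sum_v\phi_vw_v\ge\sum_v\psi_vw_v$.
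\end{lemma}
\begin{proof}
The vector $w$ is positive and non-decreasing, so it is a non-negative combination of the vectors $\one_{T_j}$.
\end{proof}

\begin{lemma}\label{lm:op}
Let $\nu$ be uniform and $|E_{uv}|\le c_v/\eta$. Then $F_{uv}=E_{uv}/\sqrt{nc_v}$ satisfies $\|F\|^2\le\nn E/\eta$.
\end{lemma}
\begin{proof}
Fix $u'$ and put $f_v=E_{u'v}/c_v$, so that $|f_v|\le1/\eta$. Then
\[ \sum_u|(FF^T)_{uu'}|=\frac1n\sum_u|(Ef)_u|\le\nn E/\eta. \]
The spectral radius of $FF^T$ is at most its largest absolute column sum.
\end{proof}

\begin{lemma}[Grothendieck's inequality, see \cite{AN}]\label{lm:groth}
For every real matrix $E$, $\nn E\le\nn E^*\le2\nn E$.
\end{lemma}

\begin{lemma}[Bernstein's inequality, see \cite{BLM}]\label{lm:bern}
Let $Z$ be a sum of independent centred variables, each at most $b$ in absolute value, with $\operatorname{var}(Z)\le\tau$. Then, for $\lambda>0$,
\[ \mathbb P\big(|Z|>\sqrt{2\tau\lambda}+2b\lambda/3\big)\le2e^{-\lambda}. \]
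\end{lemma}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lm:scaling}]
Let $x^k,y^k$ be the vectors after $k$ sweeps, with $y^0=\one$. Both updates reverse the coordinatewise order, and $y^1\le y^0$. By induction, $y^k$ is non-increasing and $x^k$ is non-decreasing in $k$. After sweep $k$, the column update gives $y_v+qc_v=1$, and
\[ x_u+r_u=x^k_u\Big(1+\sum_v\At_{uv}y^k_v\Big)=x_u^k/x_u^{k+1}\le1. \]
Hence $1-x_u-r_u\le\log(x_u^{k+1}/x_u^k)$. Since $1/n\le x_u^k\le1$, the quantities in the stopping rule sum over all $k$ to at most $\log n$. This bounds the number of sweeps. Finally, $c(V)=\sum_u\nu_ur_u\le1$ and $1-y_v=qc_v$ give \eqref{eq:caps}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:conc}]
Replacing $f$ and $s$ by $f/h$ and $s/h$, we may assume $h=1$. Define
\[ e^s_u=\frac1n\big\lfloor n\min(1,s/w_u)\big\rfloor . \]
Each coordinate is non-decreasing in $s$ and changes at most $n$ times. So there are at most $n^2+1$ distinct vectors $e^s$.

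Fix two of them, $e$ and $e'$, and put $\Sigma=e^T\Abar e'$. Let $f_u=\pm e_u$ and $g_v=\pm e'_v$, for fixed signs. Then
\[ f^T(A-\mathbb EA)g=\sum_{u<v}(f_ug_v+f_vg_u)(A_{uv}-\Abar_{uv}). \]
The terms are independent and bounded by $2$. Their total variance is at most $2\sum_{u,v}f_u^2g_v^2\Abar_{uv}\le2\Sigma$. By Lemma \ref{lm:bern} with $\lambda=2n$,
\[ |f^T(A-\mathbb EA)g|\le\sqrt{8n\Sigma}+3n \]
except with probability $2\exp(-2n)$. There are at most $(n^2+1)^24^n$ choices of $e,e'$ and the signs, so all these bounds hold with probability $1-O(\exp(-n/2))$. By bilinearity they extend to all $f,g$ with $|f|\le e$ and $|g|\le e'$.

For $e=e^s$ and $e'=e^t$ we have $e_uw_u\le s$ and $e'_vw_v\le\min(w_v,t)$, and thus $\Sigma\le B_+ns\mu(t)$. Vectors $f,g$ as in the statement can be brought into the boxes $|f|\le e^s$, $|g|\le e^t$ by moving each coordinate by at most $1/n$. This changes the bilinear form by at most $2n$. Replacing $\mathbb EA$ by $\Abar$ affects only the diagonal and changes it by at most $n$.
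\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:structure}]
By \eqref{eq:nu} we may apply Lemma \ref{lm:conc} to the vector $(\delta n\nu_uf_u)_u$. For $f,g$ as in that lemma, this gives
\begin{equation}\label{eq:wconc}
\Big|\sum_u\nu_uf_u\big((A-\Abar)g\big)_u\Big|\le\frac C\delta\Big(\sqrt{hs\mu(t)}+h\Big).
\end{equation}
Let $s$ and $t$ be the largest numbers such that
\[ \nu\{u\notin S:x_uw_u\ge s\}\ge\delta^2,\qquad |\{v\notin S:y_vw_v\ge t\}|\ge\delta^2q. \]
Both exist and are positive. Put
\[ U=\{u\notin S^+:x_uw_u\le s\},\qquad W=\{v\notin S:y_vw_v\le t\}. \]
By maximality, $\nu(V\setminus(U\cup S^+))\le\delta^2$ and $|V\setminus W|\le m+\delta^2q\le\gamma q$. We continue in three steps.

\emph{First step: $s\mu(t)\le C\delta^{-10}$.} Let $N=\sum_{v\notin S}\min(y_vw_v,t)$. The choice of $t$ gives $N\ge\delta^2qt$. Since $0<y_v\le1$,
\[ \min(w_v,t)\le\min(y_vw_v,t)+(1-y_v)t. \]
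Sum this over $v\notin S$, bound the terms in $S$ by $t$, and use \eqref{eq:caps}:
\[ n\mu(t)\le N+qt+mt\le3\delta^{-2}N. \]
Now take
\[ f_u=\frac s{w_u}\,\one\{u\notin S,\ x_uw_u\ge s\},\qquad g_v=\min(y_v,t/w_v)\,\one\{v\notin S\}. \]
These vectors vanish on $S$ and satisfy $0\le f\le x$ and $0\le g\le y$. Hence
\[ \sum_u\nu_uf_u(Ag)_u=\sum_u\nu_uf_u(\At g)_u\le\sum_u\nu_ur_u\le1, \]
whereas
\[ \sum_u\nu_uf_u(\Abar g)_u\ge B_-\,s\,\delta^2\frac Nn\ge\frac{B_-}3\delta^4s\mu(t). \]
By \eqref{eq:wconc} with $h=1$, we get $\delta^4s\mu(t)\le C\delta^{-1}(\sqrt{s\mu(t)}+1)$. This proves the claim.

\emph{Second step: $x$ is small on $U$.} Let $\phi_v=y_v\one_W(v)$ and $k=(1+\kappa)q$. By \eqref{eq:caps}, $\sum_v(1-\phi_v)\le q+\gamma q\le k$. Thus $\phi(T_j)\ge\max(j-k,0)$ for every $j$, and Lemma \ref{lm:abel} applies with $\psi_v=\one\{v\le n-k\}$. As $y_vw_v\le\min(w_v,t)$ on $W$,
\[ n\mu(t)\ge\sum_v\phi_vw_v\ge\sum_{v\le n-k}w_v . \]
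So $w_{\lceil\delta n\rceil}\mu(t)\ge\Delta(k,\delta)\ge\delta^{-28}$, by \eqref{eq:dense}. Every $u\in U$ has $u\ge\delta n$, and therefore
\[ x_u\le h:=\frac s{w_{\lceil\delta n\rceil}}=\frac{s\mu(t)}{w_{\lceil\delta n\rceil}\mu(t)}\le C\delta^{18}. \]

\emph{Third step: the three estimates.} Let $M_{uv}=x_u\Abar_{uv}y_v\one_U(u)\one_W(v)$. On $U\times W$ we have $\At=A$, $x_u\le\min(h,s/w_u)$ and $y_v\le\min(1,t/w_v)$. So \eqref{eq:wconc} and the first two steps give
\[ \nn{Q^\circ-M}\le\frac C\delta\big(\delta^4+\delta^{18}\big)\le\frac{\delta^2}2. \]
Row $u$ of $M$ is a multiple of $\pi_{\sigma_u}$, so $M=\diag(\rho')P$ with $\rho'=M\one$. Testing $Q^\circ-M$ against $\one$ gives $\sum_u\nu_u|\rho_u-\rho'_u|\le\delta^2/2$. The first estimate follows.

For the second, use \eqref{eq:nu}, the stopping rule, and \eqref{eq:caps}:
\begin{align*}
\sum_u\nu_u(1-\rho_u)&\le\nu(V\setminus U)+\sum_{u\in U}\nu_u(1-r_u)+c(V\setminus W)\\
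&\le(\gamma+\delta^2)+(\delta^2+h)+\gamma\le3\gamma.
\end{align*}
For the third, note that $Q-Q^\circ$ and $P-\diag(\rho)P$ are non-negative, with row sums at most $1-\rho_u$. Hence $\nn{Q-P}\le3\gamma+\delta^2+3\gamma\le7\gamma$.
\end{proof}

In the next two proofs we write
\[ \Gamma=\frac{B_+}{B_-},\qquad \beta(v)=\frac{y_vw_v\one_W(v)}{\sum_{v'\in W}y_{v'}w_{v'}},\qquad \pibar=\sum_u\nu_u\pi_{\sigma_u}. \]
The definition of $\pi_i$ and Lemma \ref{lm:structure} give
\begin{equation}\label{eq:compare}
\Gamma^{-1}\beta\le\pi_i\le\Gamma\beta,\qquad \Gamma^{-1}\beta\le\pibar\le\Gamma\beta,\qquad \|c-\pibar\|_1\le7\gamma.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:sep}]
We claim that, for every $i$,
\begin{equation}\label{eq:beta} \beta(V_i)\ge\frac{\kappa^2}{8\Gamma}. \end{equation}
If $c(V_i)\ge\kappa/8$, then \eqref{eq:compare} gives $\beta(V_i)\ge\kappa/(16\Gamma)$. This suffices, because $\kappa\le1/2$.

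Suppose instead that $c(V_i)<\kappa/8$, and put $\phi_v=y_v\one_{W\cap V_i}(v)$. Since $1-y_v=qc_v$,
\[ \sum_{v\in V_i}(1-\phi_v)\le q\,c(V_i)+\gamma q\le\kappa q/4. \]
Let $T=T_{\lfloor(1-\kappa)q\rfloor}$. For $j>|T|$ we have $j\ge(1-\kappa)q\ge q/2$, so \eqref{eq:bal} gives $\phi(T_j)\ge\kappa j-\kappa q/4\ge\kappa j/2$. Lemma \ref{lm:abel} with $\psi=\frac\kappa2\one_{V\setminus T}$ now yields
\[ \sum_{v\in W\cap V_i}y_vw_v\ge\frac\kappa2\sum_{v\notin T}w_v\ge\frac\kappa2\sum_{v\in W\setminus T}y_vw_v . \]
That is, $\beta(V_i)\ge\frac\kappa2\beta(V\setminus T)$. By \eqref{eq:caps}, $c(T)\le1-\kappa$. Hence $\pibar(V\setminus T)\ge\kappa-7\gamma\ge\kappa/2$, and $\beta(V\setminus T)\ge\kappa/(2\Gamma)$. This proves \eqref{eq:beta}.

Put $Z_i=\sum_jB_{ij}\beta(V_j)$, so that $Z_i\le B_+$. Then
\[ \|\pi_i-\pi_l\|_1=\sum_j\beta(V_j)\left|\frac{B_{ij}}{Z_i}-\frac{B_{lj}}{Z_l}\right|
\ge\frac{\kappa^2}{8\Gamma B_+}\min_{\lambda\in\mathbb R}\sum_j|B_{ij}-\lambda B_{lj}|. \]
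For $i\ne l$, the right side is positive by \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cert}]
Let $J=\{v:\pibar(v)>2c_v\}$. By \eqref{eq:compare}, $\pibar(J)\le2\|c-\pibar\|_1\le14\gamma$, and so $\pi_i(J)\le14\Gamma^2\gamma$. For $v\notin J$ we have $\pi_i(v)\le2\Gamma^2c_v\le c_v/\eta$.

Set the columns in $J$ to zero in both $Q^\circ$ and $\diag(\rho)P$. The resulting pair is feasible in Step 2. By Lemmas \ref{lm:structure} and \ref{lm:groth}, its objective value is at least
\[ (1-3\gamma)(1-14\Gamma^2\gamma)-\delta^2-\frac{2\delta^2}\delta . \]
As $\delta\le\gamma$, the output of Step 2 has value at least $1-C\gamma\ge0$. The first term of the objective is at most $1$ and the penalty is non-negative. Together with Lemma \ref{lm:groth}, this gives both inequalities.

The row sums of $Q'$ are at most $1$, so the uncertified vertices have $\nu$-measure at most $C\gamma/\eta\le1/4$. Each vertex of $R$ has measure at least $1/(2|R|)$. Hence at most half of $R$ is uncertified.
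\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:rough}]
In the first round $\nu$ is uniform. Let $P^\circ$ be $P$ with the columns in $J$ set to zero. By Lemmas \ref{lm:structure} and \ref{lm:cert},
\[ \nn{P'-P^\circ}\le\nn{P'-Q'}+\nn{Q-Q'}+\nn{Q-P}+\nn{P-P^\circ}\le C\gamma. \]
Obtain $F'$ and $F^\circ$ from $P'$ and $P^\circ$ by dividing column $v$ by $\sqrt{nc_v}$. Both $P'_{uv}$ and $P^\circ_{uv}$ lie in $[0,c_v/\eta]$, so Lemma \ref{lm:op} gives $\|F'-F^\circ\|\le\sqrt{C\gamma/\eta}\le\eta$.

The matrix $F^\circ$ has at most $K$ distinct rows. Hence $F'$ has at most $K$ singular values larger than $\eta$. The truncated matrix in Step 3 therefore differs from $F^\circ$ by a matrix of rank at most $2K$ and norm at most $2\eta$. Let $\zeta_i$ be $\sqrt n$ times the row of $F^\circ$ that belongs to community $i$. Bounding the Frobenius norm, we get
\[ \sum_u\|z_u-\zeta_{\sigma_u}\|^2\le8K\eta^2n. \]
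Call $u$ \emph{typical} if $\|z_u-\zeta_{\sigma_u}\|\le\sqrt\eta$. All but $8K\eta n<\sqrt\eta\,n$ vertices are typical. By the Cauchy--Schwarz inequality, $c(V)\le1$ and Lemma \ref{lm:sep}, for $i\ne l$,
\[ \|\zeta_i-\zeta_l\|\ge\sum_{v\notin J}|\pi_i(v)-\pi_l(v)|\ge\theta-C\gamma>8\sqrt\eta. \]

Whenever Step 3 selects a point $z_u$, the ball of radius $2\sqrt\eta$ around it contains an unclustered typical point, say from $V_i$. Thus $\|z_u-\zeta_i\|\le3\sqrt\eta$. The ball of radius $4\sqrt\eta$ then contains all typical points of $V_i$, and no typical point of another community. By induction, the typical vertices in each cluster are exactly those of one community.

Conversely, each community has at least $(\kappa-8K\eta)n\ge\sqrt\eta\,n$ typical points, at mutual distance at most $2\sqrt\eta$. So the procedure does not stop before they are clustered.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:label}]
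By Lemma \ref{lm:rough}, $|\widehat V_i|\ge\kappa n/2$. Since $\nu_u\ge1/(2n)$,
\begin{equation}\label{eq:proto}
\|\widehat\pi_i-\pi_i\|_1\le\frac{2n\nn{Q-P}+2|\widehat V_i\setminus V_i|}{|\widehat V_i|}\le C\eta.
\end{equation}
Let $g=\one_{V\setminus W}$. Call $u$ \emph{good} if $u\in U$ and
\[ |((Q'-P')g)_u|\le\eta,\qquad |((Q^\circ-\diag(\rho)P)f^{ij})_u|\le\eta\quad\text{for all }i,j. \]
By \eqref{eq:markov} and Lemmas \ref{lm:structure} and \ref{lm:cert}, the vertices outside $S^+$ that are not good have $\nu$-measure at most
\[ \delta^2+\frac\delta\eta+\frac{K^2\delta^2}\eta\le\frac{2\delta}\eta . \]
So at most $4\delta|R|/\eta$ of them lie in $R$. It remains to show that a good certified vertex $u$ is labelled correctly.

The constraint on $P'$ and \eqref{eq:caps} give $(P'g)_u\le c(V\setminus W)/\eta\le\gamma/\eta\le\eta$. Hence $(Q'g)_u\le2\eta$. As $u$ is certified and $Q\ge Q'$,
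\[ \rho_u\ge\sum_{v\in W}Q'_{uv}\ge1-3\eta. \]
It follows that, for all $i,j$,
\[ |(Qf^{ij})_u-\pi_{\sigma_u}f^{ij}|\le(r_u-\rho_u)+\eta+(1-\rho_u)\le7\eta. \]
By \eqref{eq:proto}, the criterion in Step 4 is at most $C\eta$ for $l=\sigma_u$. For $l\ne\sigma_u$, the vector $f^{\sigma_ul}$ shows that it is at least $\|\widehat\pi_{\sigma_u}-\widehat\pi_l\|_1-C\eta\ge\theta-C\eta$. For small $\eta$, the unique minimizer is therefore $\sigma_u$.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(a) Take $\kappa=\frac12\min_i\alpha_i$, $\eta=\eta_0(B,\kappa)$, $q=\eta^{-4}m$ and $C_*=2\eta^{-4}$. Then $q\le n$ for large $n$, and $(1+\kappa)q\le C_*m$. By Chernoff's bound, $\mathbb P(|V_i\cap T_j|<\kappa j)\le e^{-\kappa j/4}$. Since $q\to\infty$, summing over $i$ and over $j\ge(1-\kappa)q$ shows that the labels are $(q,\kappa)$-balanced with probability tending to one.

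For every fixed $\delta$, condition \eqref{eq:dense} holds for large $n$. It therefore also holds for some sequence $\delta\to0$. Theorem \ref{thm:main}, applied conditionally on the labels, gives the result.

(b) Pass to a subsequence on which $\Delta(m,\epsilon)\le C_0$. Since $\Delta$ is non-decreasing in $\epsilon$, we may assume $\epsilon\le1/4$. The adversary deletes all edges that meet $T_m$. Let $I=\{1,\dots,\lceil\epsilon n\rceil\}$. For large $n$ we have $\Delta(m,\epsilon)\ge w_{\lceil\epsilon n\rceil}^2/2$, so $w$ is bounded on $I$. Also $w_n^2\le n/B_+$. Hence $\Abar_{uv}\le1/2$ for all $u\in I$ and $v\in V$, when $n$ is large.

Fix distinct $u,u'\in I$. We have $\sum_{v\notin T_m}\Abar_{uv}\le B_+C_0$, and likewise for $u'$. Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, given any labels, both vertices are isolated in the observed graph with probability at least $p_0=e^{-4B_+C_0}$.

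Let $G_0$ be the observed graph with all edges at $u$ and $u'$ deleted. It is independent of $(\sigma_u,\sigma_{u'})$. Run on $G_0$, any estimator therefore errs on whether $\sigma_u=\sigma_{u'}$ with probability at least
\[ p_1=\min\Big(\sum_i\alpha_i^2,\ 1-\sum_i\alpha_i^2\Big)>0. \]
Given the labels, $G_0$ is independent of the event that $u$ and $u'$ are isolated. On that event, $G_0$ is the observed graph. So the estimator errs on this pair with probability at least $p_0p_1$.

Every pair on which it errs contains a misclassified vertex, and each vertex lies in fewer than $|I|$ pairs. The expected number of misclassified vertices is thus at least $p_0p_1(|I|-1)/2$, which is of order $n$. Hence the estimator does not tolerate $m$.

The last assertion follows from (b), and from (a) applied to $\max(m,\lceil\log n\rceil)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ratio}]
(a) Take $\kappa=\alpha_0/3$, $q=(1-\kappa)n$ and $\eta=\eta_0(B,\kappa)$. For $j\ge(1-\kappa)q$, the set $T_j$ misses at most $2\kappa n$ vertices. It therefore contains at least $\kappa n$ vertices of each community, and \eqref{eq:bal} holds. Since $(1+\kappa)q=(1-\kappa^2)n$, we have, for every $\delta$,
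\[ \Delta\big((1+\kappa)q,\delta\big)\ge\frac{\lfloor\kappa^2n\rfloor}n\,\frac{D_1^2}{\Dbar}\longrightarrow\infty . \]
Apply Theorem \ref{thm:main} with $\delta\to0$ slowly, and take $C=2\eta^{-4}$.

(b) Let $m=\lceil(B_+n\Dbar)^{1/2}\rceil$, which is $o(n)$. Give $n-m$ vertices the weight $D_1$, and the other $m$ the weight $D_1+(\Dbar-D_1)n/m$. The average weight is $\Dbar$. Moreover $D_n\le n\Dbar/m$, so that $B_+D_n^2\le n\Dbar$. For large $n$ we have $\Delta(m,1/4)\le D_1^2/\Dbar$, and Theorem \ref{thm:threshold}(b) applies.
\end{proof}

\section{Future research}

\subsection{The constant in the threshold}
Theorem \ref{thm:threshold} leaves a constant factor undecided. This factor matters when the weights drop abruptly, for instance when a group of equal hubs meets almost all edges. We do not know what fraction of such a group the adversary must control.

\subsection{Zero entries in $B$}
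We used $B_->0$ in the first step of the proof of Lemma \ref{lm:structure} and in \eqref{eq:compare}. If $B$ has zeros, different communities may receive scaling factors of different orders, and our proof does not cover this case.

\subsection{Weak signals}
Theorem \ref{thm:main} applies at bounded degree, but we made no attempt to optimize the exponent in \eqref{eq:dense}. It would be interesting to combine the tolerance obtained here with error rates that are exponential in the degrees, as in \cite{GMZZ,LM}.

\end{document}
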